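\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}_L}
\newcommand{\X}{\mathrm{X}_{\mathrm{cstr}}}
\newcommand{\Ns}{N_{\mathrm{sure}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{On the Amount of Prior Data Needed for Safe Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Safe exploration methods enlarge a region that is already known to be safe. How much data is needed before safe operation can begin? We study this question for fully actuated systems in $\R^n$ whose unknown part is $L$-Lipschitz, $L\ge1$, and whose disturbances are bounded by a fraction $\varepsilon$ of the safety margin. If safety must be certain, $(L/(1-\varepsilon))^{n+o(n)}$ prior samples are necessary and sufficient. This is also the cost of certifying a feasible zone. If safety is required with high probability over a growing, subexponential horizon, the answer is $(1-\varepsilon^2)^{-n/2+o(n)}$, whose base does not depend on $L$. The saving comes from adding noise to the actions. Finally, for fixed $L>1$ and polynomially small $\varepsilon$, we show that $\exp(O(\sqrt{n\ln n}))$ prior samples suffice, with high probability, to stay safe forever and to find the maximum feasible zone up to a margin proportional to the disturbance bound. Certain safety needs $L^{n+o(n)}$ samples in the same setting. Safe exploration can therefore start from exponentially less data than an initial feasible zone requires.
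\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{n} agent that learns on a physical system has to respect safety constraints before it has an accurate model. Some knowledge must therefore be supplied in advance, for example by experiments on a protected test rig. The amount of this prior data determines whether safe online learning is possible at all.

Most of the theory assumes that this initial cost has been paid. Sui et al.~\cite{sui} start from a set of safe decisions, and Berkenkamp et al.~\cite{berk} from a locally stabilizing policy. Prajapat et al.~\cite{praj} explore unknown dynamics in finite time and without resets, given a robust invariant set. Wendl et al.~\cite{wendl} rely on a conservative prior policy. Our starting point is the work of Yang, Zheng, and Li~\cite{see}. Their safe equilibrium exploration (SEE) confines the agent to a \emph{feasible zone}, a set of state-action pairs that is invariant under a set-valued Lipschitz model, and improves the zone and the model in turn. SEE needs a nonempty initial zone, and its authors suggest obtaining one from offline data. They do not quantify how much data this takes.

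Other work addresses the start of learning under different assumptions. Ahmadi et al.~\cite{ahmadi} characterize when a linear system can be identified by one-step experiments that are safe for every consistent model. Capone et al.~\cite{capone} need no prior model, but they use a given barrier function and sufficiently fast measurements in continuous time. Closest to our model is the theory of feedback capability. Xie and Guo~\cite{xg} proved that feedback can keep every scalar $L$-Lipschitz system bounded exactly when $L<3/2+\sqrt2$, and Liu~\cite{liu} characterized the vector-valued threshold through a game. These two results concern boundedness without prior data, rather than a prescribed constraint.

This leaves two questions. How many prior samples does safe exploration of a Lipschitz system require? Is it necessary to begin by certifying a feasible zone? Let $n$ be the state dimension and $\varepsilon$ the ratio of the disturbance bound to the safety margin. Our contributions are as follows.
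\begin{enumerate}
\item Certain safety costs $(L/(1-\varepsilon))^{n+o(n)}$ prior samples (Theorem~\ref{thm:sure}). The lower bound covers learners that adapt at every step, and a feasible zone attains it.
\item Safety with high probability over a growing, subexponential horizon costs $(1-\varepsilon^2)^{-n/2+o(n)}$ prior samples (Theorem~\ref{thm:prob}). The exponent is the same for $L=1$ and $L=n^{0.49}$. For $L=3$ and $\varepsilon=0.1$, the base drops from $3.33$ to $1.005$.
\item For fixed $L$ and polynomially small $\varepsilon$, $\exp(O(\sqrt{n\ln n}))$ prior samples suffice for safety over an infinite horizon and for recovering the maximum feasible zone up to a small margin, with high probability (Theorem~\ref{thm:inf}).
\end{enumerate}

The reason for the gap is that a feasible zone needs a model that is accurate at every state of a region. An agent that randomizes its actions needs only a model that is accurate on average under every small shift of the noise distribution. In high dimension, the second kind of model is much cheaper.

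Several ingredients are known. Noise is used for smoothing in control~\cite{zames}, in certified classification~\cite{cohen}, and in online prediction of piecewise affine systems~\cite{block}. Low-degree approximation in mean square is standard in learning theory~\cite{kos,hsu}. Bubeck et al.~\cite{bubeck} reweight one Gaussian sample to describe a smoothed convex function throughout a ball. Chains of hidden directions come from lower bounds in optimization~\cite{nem,carmon}. To our knowledge, the two exponents and the infinite-horizon separation are new.

\section{Preliminaries}
\subsection{Problem description}
Norms are Euclidean, $B(x,r)$ is a closed ball, and $B_r=B(0,r)$. The environment is
\begin{equation}\label{eq:sys}
x_{t+1}=f(x_t)+u_t+w_t,\qquad x_0=0,
\end{equation}
where $x_t,u_t\in\R^n$ and $\|w_t\|\le w$. The unknown map $f$ belongs to the class $\F$ of $L$-Lipschitz maps $\R^n\to\R^n$ with $f(0)=0$. The constants $L\ge1$ and $w>0$ are known. A known nominal term $f_0(x_t,u_t)$ may replace $u_t$ if each $f_0(x,\cdot)$ is onto.

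The constraint is $x_t\in\X$. Unless stated otherwise,
\[
\X=B_\rho,\qquad \varepsilon=w/\rho\in(0,1).
\]

A \emph{learner} first evaluates $f$ at $N$ points. It may choose these \emph{prior samples} adaptively and anywhere in $\R^n$. It then controls \eqref{eq:sys}, using all past observations and possibly random numbers.

The map $f$ and a rule for the disturbances are fixed before any random numbers are drawn. The rule may use $f$ and everything that has happened up to the arrival at $x_t$, but not the fresh random numbers used for $u_t$. We call a disturbance \emph{reactive} if it may use these as well.

\begin{definition}[Prior sample complexity]
Let $T\le\infty$ and $\delta\in(0,1)$. The number $N_\delta(T)$ is the least $N$ for which some learner satisfies the constraint at all times $t\le T$ with probability at least $1-\delta$, for every $f\in\F$ and every disturbance rule. The number $\Ns(T)$ is the least $N$ for which some learner never violates the constraint up to time $T$.
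\end{definition}

A learner that never fails can be made deterministic by fixing its random numbers.

\subsection{Uncertain model and feasible zone}
We use the notions of~\cite{see}, with disturbances included.

\begin{definition}[Feasible zone]
An uncertain model assigns a set $\hat f(x,u)\subseteq\R^n$ to each state-action pair. It is well-calibrated if this set always contains $B(f(x)+u,w)$. A set $\mathrm Z$ of state-action pairs, with projection $S$ on the state space, is a feasible zone under $\hat f$ if $S\subseteq\X$ and $\hat f(x,u)\subseteq S$ for all $(x,u)\in\mathrm Z$.
\end{definition}

Given exact values of $f$ on a finite set $P\ni0$, the \emph{least uncertain model} is the union of the balls $B(g(x)+u,w)$ over all $g\in\F$ that agree with $f$ on $P$. If $f$ is known and $B_w\subseteq\X$, the maximum feasible zone is
\begin{equation}\label{eq:max}
\{(x,u):x\in\X,\ B(f(x)+u,w)\subseteq\X\}.
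\end{equation}

\subsection{Standard tools}
Throughout, $G,G_1,G_2,\dots$ are independent standard Gaussian vectors in $\R^n$. We use the following facts.

\emph{Extension}~\cite{kirsz}. An $L$-Lipschitz map from a subset of $\R^n$ to $\R^n$ has an $L$-Lipschitz extension to $\R^n$.

\emph{Covering.} An $r$-separated subset of a ball of radius $R$ in $\R^m$ has at most $(1+2R/r)^m$ points. By Rogers' theorem~\cite{rogers}, for $n\ge9$ and $R>1$, the ball $B_R$ can be covered by $C_0n^{5/2}R^n$ unit balls, where $C_0$ is an absolute constant.

\emph{Concentration}~\cite{blm}. If $\phi:\R^n\to\R$ is $\lambda$-Lipschitz and $v\ge0$, each of the events $\pm(\phi(G)-\E\phi(G))>\lambda v$ has probability at most $e^{-v^2/2}$.

\emph{Caps.} If $e$ is uniform on the unit sphere of $\R^m$, $m\ge2$, and $\|z\|\le1$, then for $0\le a\le1$,
\begin{equation}\label{eq:cap}
\Pr\{|\ip ez|>a\}\le(1-a^2)^{(m-1)/2}.
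\end{equation}
Indeed, for $\|z\|=1$ and $r=\sqrt{1-a^2}$, the probability is proportional to $\int_0^r y^{m-2}(1-y^2)^{-1/2}\,dy$. Substituting $y=ry'$ bounds this integral by $r^{m-1}$ times the integral over $[0,1]$.

\section{Certain Safety}
\subsection{Cost of a feasible zone}
We first count the samples that SEE needs in order to start.

\begin{proposition}\label{pro:zone}
For $n\ge9$, there is a set of at most $C_0n^{5/2}(L/(1-\varepsilon))^n$ prior samples that yields, for every $f\in\F$, a feasible zone with projection $B_\rho$. Conversely, suppose $f\equiv0$ and the least uncertain model given $P$ has a nonempty feasible zone. Then $|P|\ge(L/(1-\varepsilon))^n$.
\end{proposition}
\begin{proof}
Cover $B_\rho$ by balls of radius $(\rho-w)/L$ and sample their centers. At a state in the ball centered at $z$, the action $-f(z)$ keeps the next state in $B_\rho$ under every consistent map.

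For the converse, the model is $\hat f(x,u)=B(u,L\dist(x,P)+w)$. Let $S$ be the projection of the zone, and let $r\in[w,\rho]$ be the supremum of the radii of balls contained in $S$. Every $x\in S$ satisfies $L\dist(x,P)+w\le r$. Hence the balls of radius $(r-w)/L$ about $P$ cover $S$. Comparing volumes gives $|P|((r-w)/L)^n\ge r^n$, and $w/r\ge\varepsilon$ completes the proof.
\end{proof}

\subsection{Cost for an arbitrary learner}
A learner need not use a feasible zone, because each observed transition restricts what the environment can do next. The next theorem shows that this does not improve the exponent.

\begin{theorem}[Certain safety]\label{thm:sure}
Let $k$ be an integer with $2\le k\le T$ and $2k<n$. If $\lambda>0$ satisfies $\varepsilon\sum_{j=0}^{k-1}\lambda^j>1$, then
\begin{equation}\label{eq:sure}
\Ns(T)+1\ge(L/\lambda)^{n-2k}.
\end{equation}
In particular, for fixed $L$ and $n\to\infty$,
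\[
\ln\Ns(T)=n\ln\frac{L}{1-\varepsilon}+o(n)
\]
if $\varepsilon$ is fixed and $T\to\infty$ or $T=\infty$. The same holds if $L>1$, $T=\infty$, $\varepsilon\to0$, and $\ln(1/\varepsilon)=o(n)$.
\end{theorem}
\begin{proof}
Take a deterministic learner with $N+1<(L/\lambda)^{n-2k}$; in particular, $\lambda<L$. Answer all its prior queries by $0$, and let $P$ consist of the query points and the origin. Put $R_0=0$ and $R_{t+1}=\lambda(R_t+w)$.

We choose values $y_t=f(x_t)$ for $t=0,\dots,k-1$. Before step $t$, we maintain that all values assigned so far are $L$-Lipschitz and that, for every $z\in P$,
\begin{equation}\label{eq:inv}
L\dist\big(x_t,\spn(z,x_1,\dots,x_{t-1})\big)\ge R_t.
\end{equation}
Both statements hold at $t=0$.

Let $z\in P$ be nearest to $x_t$, and let $x^*$ be the orthogonal projection of $x_t$ on the span in \eqref{eq:inv}. Extend the assigned values to $x^*$ and project the new value on $\spn(y_1,\dots,y_{t-1})$. This subspace contains all assigned values, so the result $p_t$ is still a consistent value at $x^*$. By Pythagoras' theorem,
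\begin{equation}\label{eq:slack}
\|p_t-y\|^2+R_t^2\le L^2\|x_t-x\|^2
\end{equation}
for $(x,y)=(z,0)$ and for $(x,y)=(x_s,y_s)$, $1\le s<t$. The other points of $P$ have value $0$ and are no closer to $x_t$ than $z$. Thus \eqref{eq:slack} holds for all assigned pairs.

Let $V$ be the orthogonal complement of $x_1,\dots,x_t$, $y_1,\dots,y_{t-1}$, and $u_t$, and let $\Pi$ be the projection on $V$. Then $\dim V\ge n-2k+2$. By \eqref{eq:cap}, a uniform unit vector in $V$ is at distance less than $\lambda/L$ from a given line through the origin of $V$ with probability at most $(\lambda/L)^{n-2k}<1/|P|$. So some unit vector $e_t\in V$ satisfies
\[
\dist(e_t,\spn(\Pi z))\ge\lambda/L\quad\text{for all }z\in P.
\]
Set $y_t=p_t+R_te_t$ and $w_t=we_t$. Since $e_t$ is orthogonal to $p_t$ and to all earlier values, \eqref{eq:slack} shows that the assignment remains $L$-Lipschitz. Moreover,
\[
\Pi x_{t+1}=(R_t+w)e_t.
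\]
Projecting on $V$ therefore proves \eqref{eq:inv} at time $t+1$.

At the end, $\|x_k\|\ge R_{k-1}+w=w\sum_{j<k}\lambda^j>\rho$. Extending the assigned values gives a map in $\F$ on which the learner fails. This proves \eqref{eq:sure}.

For fixed $\varepsilon$, any $\lambda>1-\varepsilon$ is admissible with a constant $k$. If $\ln(1/\varepsilon)=o(n)$, any fixed $\lambda>1$ is admissible with $k=o(n)$. These choices give the asymptotic lower bounds, and Proposition~\ref{pro:zone} gives the upper bounds.
\end{proof}

Thus, when no risk is tolerated, starting from a feasible zone is optimal at the exponential scale.

\section{Safety with High Probability}
\subsection{A model that tolerates shifts}
Consider a model $g\in\F$ and the Gaussian policy
\begin{equation}\label{eq:policy}
u_t=-g(x_t)+sG_{t+1}.
\end{equation}
The next state is Gaussian, with its mean shifted by the model error and the disturbance. We want $g$ to be accurate on average under every such shift. The first step is to bound the size of $\F$ in mean square.

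\begin{lemma}\label{lem:net}
For each integer $d\ge1$, there is a set $\mathcal G\subseteq\F$ with $\ln|\mathcal G|\le(n+1)^d\ln(1+2\sqrt d)$ such that every $f\in\F$ has a $g\in\mathcal G$ with
\[
\big(\E\|(f-g)(G)\|^2\big)^{1/2}\le3L\sqrt{n/d}.
\]
\end{lemma}
\begin{proof}
Expand $f=\sum_kf_k$ in Hermite polynomials, where $f_k$ is the component of degree $k$. The standard gradient identity for this expansion gives
\[
\sum_kk\,\E\|f_k(G)\|^2=\E\|\nabla f(G)\|_{\mathrm F}^2\le nL^2,
\]
where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. So the part of degree at least $d$ has $L^2$ norm at most $L\sqrt{n/d}$. The remaining part has norm at most $L\sqrt n$ and lies in a space of dimension $n\binom{n+d-1}{d-1}\le(n+1)^d$. Let $\mathcal G$ be a maximal subset of $\F$ whose low-degree parts are $L\sqrt{n/d}$-separated. The packing bound and the triangle inequality give the two claims.
\end{proof}

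The next lemma learns one model for all shifts from one sample.

\begin{lemma}\label{lem:learn}
Let $n\ge8$, $s>0$, $\zeta\ge0$, $1\le\kappa\le n^2$, and $d\in\{1,\dots,n\}$. Let $(\beta,K)$ be either
\[
\Big(0,\frac\kappa2\Big)\quad\text{or}\quad\Big(\frac\kappa n,\ \frac n2\ln\Big(1+\frac\kappa n\Big)\Big).
\]
Draw $z_1,\dots,z_N$ independently from $\mathcal N(0,(1+\beta)s^2I)$, where
\[
N\ge96(n+1)^{d+1}e^{K+3\sqrt\kappa}.
\]
There is a rule that maps labeled samples $(z_i,y_i)$ to a model $g\in\F$ with the following property. For each $f\in\F$, outside an event of probability $e^{-n^2}$ determined by the $z_i$, every labeling with $\|y_i-f(z_i)\|\le\zeta$ gives
\begin{equation}\label{eq:learn}
\E_G\|(f-g)(\xi+sG)\|\le40Ls\sqrt{n/d}+4\zeta
\end{equation}
for all $\|\xi\|\le s\sqrt\kappa$.
\end{lemma}
\begin{proof}
By scaling, take $s=1$. Put $\theta=16L\sqrt{n/d}$ and $\Lambda=e^{K+3\sqrt\kappa}$. Fix a $1$-net $\Xi\subseteq B_{\sqrt\kappa}$ of size at most $(1+2\sqrt\kappa)^n$. The \emph{candidates} at $\xi\in\Xi$ are the maps $h(x)=g_0(x-\xi)+Lv$ with $g_0\in\mathcal G$ and $v\in\Xi$. The logarithm of the number of pairs $(\xi,h)$ is at most
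\[
\big(2n+(n+1)^d\big)\ln(1+2n)\le(n+1)^{d+1}.
\]

Fix $\xi\in\Xi$ and write $\mu=\mathcal N(\xi,I)$. Apply Lemma~\ref{lem:net} to $f(\xi+\cdot)-f(\xi)$, and approximate $f(\xi)$ within $L$ by some $Lv$. This gives a candidate $h^*$ whose error in $L^2(\mu)$ is at most $\theta/4$. Hence $\mu\{\|f-h^*\|>\theta\}\le1/16$. Call a candidate $h$ \emph{bad} if $\mu\{\|f-h\|>\theta+2\zeta\}\ge1/2$.

Let $\varphi$ be the density of $\mu$ relative to the sampling distribution. Then
\[
\ln\varphi(\xi+G)=\frac n2\ln(1+\beta)+\frac{\|\xi\|^2+2\ip\xi G-\beta\|G\|^2}{2(1+\beta)}.
\]
This variable has mean at most $K$ and variance $(\|\xi\|^2+\beta^2n/2)/(1+\beta)^2\le3\kappa/2$. Chebyshev's inequality gives $\mu\{\varphi>\Lambda\}\le1/6$. Thus the weight $\omega=\min(1,\varphi/\Lambda)$ satisfies, for every measurable set $U$,
\begin{equation}\label{eq:weight}
\frac{\mu(U)-1/6}{\Lambda}\le\E\big[\omega(z_i)\mathbf 1_U(z_i)\big]\le\frac{\mu(U)}\Lambda.
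\end{equation}

Let $h_\xi$ be a candidate minimizing the score
\[
\sum_i\omega(z_i)\mathbf 1\{\|y_i-h(z_i)\|>\theta+\zeta\}.
\]
For every admissible labeling, the score of $h^*$ is at most $\sum_i\omega(z_i)\mathbf 1\{\|(f-h^*)(z_i)\|>\theta\}$. The score of a bad $h$ is at least $\sum_i\omega(z_i)\mathbf 1\{\|(f-h)(z_i)\|>\theta+2\zeta\}$. These sums have independent terms in $[0,1]$. By \eqref{eq:weight}, their means are at most $N/(16\Lambda)$ and at least $N/(4\Lambda)$, respectively. By Chernoff's bound, each lies strictly on the same side of $N/(8\Lambda)$ as its mean, except with probability $e^{-N/(48\Lambda)}\le e^{-2(n+1)^{d+1}}$. A union bound shows that no $h_\xi$ is bad, except with probability $e^{-n^2}$.

On this event, the $2L$-Lipschitz function $\|f-h_\xi\|$ has a median at most $\theta+2\zeta$ under $\mathcal N(\xi,I)$. Concentration with $v=3/2$ gives
\begin{equation}\label{eq:all}
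\E_G\|(f-h_\xi)(\xi+G)\|\le\theta+2\zeta+3L\quad(\xi\in\Xi).
\end{equation}
Output any $g\in\F$ that satisfies all these inequalities in place of $f$, and output $0$ if there is none. The family $(h_\xi)$ takes finitely many values, so this choice can be made measurably. On the good event such a $g$ exists, because $f$ qualifies. The triangle inequality bounds $\E_G\|(f-g)(\xi+G)\|$ by $2\theta+4\zeta+6L$ on $\Xi$. Passing to an arbitrary shift adds at most $2L$, which proves \eqref{eq:learn}.
\end{proof}

The cost has two factors. The factor $(n+1)^{d+1}$ pays for accuracy, and only this factor is affected by $L$. The exponential factor pays for the range of shifts.

\subsection{The exact exponent}
The following theorem allows the parameters to vary with $n$. For fixed $L$ and $\varepsilon$, its conditions reduce to $T\to\infty$ and $\ln T=o(n)$.

\begin{theorem}[Safety with high probability]\label{thm:prob}
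Fix $\delta,\varepsilon_0\in(0,1)$. Let $L\ge1$, $\varepsilon\le\varepsilon_0$, and $T$ depend on $n$, with
\[
L^2\ln n=o(n\varepsilon^4),\quad \varepsilon T\to\infty,\quad L^2\ln T=o(n\varepsilon^2).
\]
Then
\[
\ln N_\delta(T)=(1+o(1))\,\frac n2\ln\frac1{1-\varepsilon^2}.
\]
\end{theorem}
\begin{proof}
Scale so that $\rho=1$ and $w=\varepsilon$. Fix $\alpha\in(0,1/3)$ with $(1+\alpha)\varepsilon_0<1$.

\emph{Upper bound.} Put $R=(1+\alpha)\varepsilon$ and
\[
s^2=\frac{(1-\alpha)(1-R^2)}n,\quad\kappa=\frac{R^2}{s^2},\quad d=\Big\lceil\Big(\frac{80L}{\alpha\varepsilon}\Big)^2\Big\rceil.
\]
Then $\kappa=\Theta(n\varepsilon^2)$ and $d\ln n=o(n\varepsilon^2)$. Apply Lemma~\ref{lem:learn} with $\beta=\kappa/n$ and $\zeta=0$. The number of samples satisfies
\begin{equation}\label{eq:upper}
\ln N=\frac n2\ln\Big(1+\frac{R^2}{(1-\alpha)(1-R^2)}\Big)+o(n\varepsilon^2).
\end{equation}
Except with probability $e^{-n^2}$, the model $g$ has mean error at most $\alpha\varepsilon/2$ under every shift of norm at most $R$.

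Run the policy \eqref{eq:policy}. For $t\ge1$, we have $x_t=\xi_t+sG_t$, where
\[
\xi_t=(f-g)(x_{t-1})+w_{t-1}
\]
is determined before $G_t$ is drawn. Also $\|\xi_1\|\le\varepsilon$. Condition on a past with $\|\xi_t\|\le R$, and note that $s^2\le1/n$. By concentration, $\|(f-g)(x_t)\|\le\alpha\varepsilon$ except with probability $e^{-\alpha^2\varepsilon^2n/(32L^2)}$. In that case $\|\xi_{t+1}\|\le R$. Furthermore,
\[
\E\|x_t\|\le\sqrt{R^2+ns^2}\le1-\alpha(1-R^2)/2,
\]
so $\|x_t\|\le1$ except with probability $e^{-\alpha^2(1-R^2)^2n/8}$. The sum of these probabilities over $T$ steps tends to zero. Hence \eqref{eq:upper} bounds $\ln N_\delta(T)$ for large $n$.

\emph{Lower bound.} Put $a=(1-2\alpha)\varepsilon$ and $k=\lceil1/(\alpha\varepsilon)\rceil$. For large $n$, we have $k\le\min(T,n/2)$. Let $e_1,\dots,e_k$ be a uniformly random orthonormal frame, and let $\pi$ be the nearest-point projection on $B_1$. Define
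\[
f(x)=\sum_{j=1}^{k-1}\big(\ip{\pi(x)}{e_j}-a\big)_+\,e_{j+1},
\]
with $w_t=\varepsilon e_{t+1}$ for $t<k$ and $w_t=0$ afterwards. The map $f$ is $1$-Lipschitz and vanishes at $0$.

Fix a learner with $N$ prior samples. Consider an auxiliary run with the same random numbers, in which all prior queries are answered by $0$ and step $t$ uses only the terms $j\le t$ of $f$. In this run, the queries are independent of the frame, and $u_t$ depends on the frame only through $e_1,\dots,e_t$. Let $\mathcal E$ be the event that, in this run,
\begin{enumerate}
\item $\ip{\pi(z)}{e_j}\le a$ for every prior query $z$ and every $j$;
\item $|\ip{u_t}{e_j}|\le\alpha\varepsilon\|u_t\|/3$ whenever $0\le t<j\le k$.
\end{enumerate}
By \eqref{eq:cap}, applied conditionally on $e_1,\dots,e_t$ for the second item,
\[
\Pr(\mathcal E^c)\le Nk(1-a^2)^{(n-1)/2}+k^2(1-\alpha^2\varepsilon^2/9)^{n/4}.
\]
The last term tends to zero.

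Suppose that $\mathcal E$ holds and that the real run is safe up to time $k$. Then \eqref{eq:sys} gives $\|u_t\|\le3$ in the real run for $t<k$. The two runs receive the same prior answers and reach the same $x_1$. If they agree up to $x_t$, where $1\le t<k$, then
\[
\ip{x_t}{e_j}=\ip{u_{t-1}}{e_j}\le\alpha\varepsilon\le a\qquad(j>t).
\]
The omitted terms of $f$ therefore vanish at $x_t$, and the runs agree up to $x_{t+1}$. Now $r_t=\ip{x_t}{e_t}$ satisfies $r_1\ge a+\alpha\varepsilon$ and
\[
r_{t+1}\ge(r_t-a)+\varepsilon-\alpha\varepsilon=r_t+\alpha\varepsilon.
\]
Thus $r_k>1$, a contradiction.

So the real run can be safe only on $\mathcal E^c$. Averaging the learner's guarantee over the frame gives $1-\delta\le Nk(1-a^2)^{(n-1)/2}+o(1)$, and therefore
\begin{equation}\label{eq:lower}
\ln N_\delta(T)\ge\frac n2\ln\frac1{1-(1-2\alpha)^2\varepsilon^2}-o(n\varepsilon^2).
\end{equation}
As $\alpha\to0$, the ratios of the leading terms in \eqref{eq:upper} and \eqref{eq:lower} to $-\frac n2\ln(1-\varepsilon^2)$ tend to $1$, uniformly in $\varepsilon\le\varepsilon_0$.
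\end{proof}

The exponent has a geometric meaning. Up to subexponential factors, $(1-\varepsilon^2)^{n/2}$ is the fraction of the boundary of $B_\rho$ that lies beyond a hyperplane at distance $w$ from the origin. The prior data must reach such a cap, because a disturbance can push the state into it.

\section{Safe Exploration over an Infinite Horizon}
The policy \eqref{eq:policy} takes a small risk at every step, so it cannot be run forever. We now use online data to reduce the risk until a feasible zone is available. In this section, $\X$ is any known bounded set containing $B_\rho$, and disturbances may be reactive.

\subsection{From an invariant ball to the maximum feasible zone}
Let $D$ be the connected component containing $0$ of the set $\{z:B(z,3Lw)\subseteq\X\}$. If $\X$ is convex, $D$ is this entire set.

\begin{definition}[Complete exploration]
A learner completes exploration if, in finite time, it outputs a well-calibrated uncertain model and a feasible zone under that model containing
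\[
\{(x,u):x\in D,\ B(f(x)+u,11L^2w)\subseteq D\},
\]
and stays in this zone from then on.
\end{definition}

For convex constraints, such a zone recovers \eqref{eq:max} up to a margin of $O(L^2w)$. One small invariant ball is enough to obtain it.

\begin{lemma}\label{lem:expand}
Let $B_\sigma\subseteq\X$ with $\sigma\ge9L^2w$. Suppose the state is in $B_\sigma$ and the learner has a policy that keeps $B_\sigma$ invariant under all disturbances. Then it can complete exploration without violating the constraint.
\end{lemma}
\begin{proof}
Give each past state $x_s$ the label $y_s=x_{s+1}-u_s$, which is within $w$ of $f(x_s)$, and give the origin the label $0$. If the current state is within $r$ of a state with label $y$, the action $z-y$ lands within $Lr+2w$ of $z$. We call this aiming at $z$.

Take a finite $(w/2)$-net of $D$ that contains $0$. Since $D$ is connected, the net can be listed starting at $0$ so that each later point is within $w$ of an earlier one. We place a labeled state within $3Lw$ of each net point in turn.

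For the next point $z$, run the given policy until the state is within $w$ of a labeled state. This happens in finite time because $B_\sigma$ is compact. Now aim at $z$. The new state is within $3Lw$ of $z$, so it is safe. By the ordering of the net, it is within $7Lw$ of a labeled state. Aiming at $0$ then lands within $9L^2w$ of the origin, back in $B_\sigma$.

At the end, every $x\in D$ is within $4Lw$ of a labeled state, whose label $y(x)$ satisfies $\|y(x)-f(x)\|\le5L^2w$. Put $\hat f(x,u)=B(y(x)+u,6L^2w)$ for $x\in D$, and $\hat f(x,u)=\R^n$ otherwise. This model is well-calibrated. Let
\[
\mathrm Z=\{(x,u):x\in D,\ \hat f(x,u)\subseteq D\}.
\]
Since $B_{6L^2w}\subseteq D$, we have $(x,-y(x))\in\mathrm Z$ for all $x\in D$. Thus $\mathrm Z$ is a feasible zone, and it contains the required set. To enter $D$, wait once more until the state is within $w$ of a labeled state, and aim at $0$.
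\end{proof}

\subsection{Reaching an invariant ball}
By Proposition~\ref{pro:zone}, certifying an invariant ball can take exponentially many observations. We collect them online, in rounds. Each round holds models for several noise levels and raises the noise after a large prediction error. The higher levels protect the learner for long enough to square the sample size at the intermediate levels, and the new samples support the next round.

\begin{theorem}[Infinite horizon]\label{thm:inf}
For every $L\ge1$ there is a constant $C$ with the following property. Let $n\ge C$ and
\[
C\sqrt{(\ln n)/n}\le\gamma\le1,\qquad\rho\ge(2/\gamma)^Cw.
\]
There is a learner with at most $e^{\gamma n}$ prior samples that, with probability at least $1-e^{-\gamma n/4}$, never violates the constraint and completes exploration. This holds for every $f\in\F$ and every reactive disturbance rule.
\end{theorem}
\begin{proof}
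Put $A=\ln(76L)$, and define the integers
\[
c_1=2+\lceil8(256L^2)^2\rceil,\qquad c=c_1+\lceil\log_2(256LA)\rceil.
\]
Implicit constants below depend only on $L$, and $C$ is chosen large in terms of them.

\emph{Step 1: Levels and models.} For an integer level $j$, let $s_j=2^jw/\sqrt n$. A round has a parameter $\kappa$ and a range of levels $a\le j\le b$. Write $R_j=s_j\sqrt\kappa$. Step 4 will ensure that
\begin{equation}\label{eq:range}
\begin{gathered}
\gamma n/2\le\kappa\le2An,\qquad R_a\ge64L^2w,\\
b-a=O(\ln n),
\end{gathered}
\end{equation}
and that $b-a\ge2c$ in every round that is run. The round needs models $g_j\in\F$, $a\le j\le b$, such that
\begin{equation}\label{eq:model}
\E_G\|(f-g_j)(\xi+s_jG)\|\le R_j/16\quad(\|\xi\|\le R_j).
\end{equation}
Use Lemma~\ref{lem:learn} with $\beta=0$ and $d=\lceil(1280L)^2n/\kappa\rceil$. For large $C$, we have $d\le n$ and $(d+1)\ln(n+1)\le\kappa/4$. Hence $\lceil e^\kappa\rceil$ samples from $\mathcal N(0,s_j^2I)$, with label errors at most $R_j/128$, give \eqref{eq:model} except with probability $e^{-n^2}$.

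\emph{Step 2: Control within a round.} At time $t$ the learner is at a level $j_t$. Write $r_t=R_{j_t}$. The learner computes
\[
\Delta_t=r_t/8+2L\big(\|x_t-s_{j_t}G_t\|-r_t\big)_+.
\]
A deterministic schedule, given in Step 3, supplies a request $\ell_{t+1}\in\{R_a,\dots,R_{b-c}\}$. The learner chooses
\begin{align*}
j_{t+1}&=\min\{j:R_j\ge\max(\Delta_t,\ell_{t+1})\},\\
u_t&=-g_{j_t}(x_t)+s_{j_{t+1}}G_{t+1}.
\end{align*}
With $\xi_{t+1}=(f-g_{j_t})(x_t)$, the state has the form
\[
x_t=\xi_t+s_{j_t}G_t+w_{t-1}.
\]
Both $\xi_t$ and $j_t$ are determined before $G_t$ is drawn, even for reactive disturbances. A round starts with $j_t=a$ and $\|\xi_t\|\le R_a$. We condition on the past before its first Gaussian draw, and assume that \eqref{eq:model} holds.

Define the overshoot and the potential
\[
v_t=(\|\xi_t\|-r_t)_+,\qquad\Phi_t=r_t+8Lv_t.
\]
If some $j_t$ exceeds $b$, the round has failed. For the analysis, we then set $\Phi$ and $\xi$ to zero at all later times.

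Suppose $j_t\le b$. Let $\bar\xi_t$ be the projection of $\xi_t$ on $B_{r_t}$, and put
\[
Y_t=\Big(\frac{\|(f-g_{j_t})(\bar\xi_t+s_{j_t}G_t)\|}{r_t}-\frac1{16}\Big)_+.
\]
Conditionally on the past before $G_t$, concentration and \eqref{eq:model} give $\Pr\{Y_t>y\}\le e^{-\kappa y^2/(8L^2)}$. Let $q=\kappa/(256L^2)^2\ge1$, and write $[X]_q=(\E\|X\|^q)^{1/q}$. Integrating the tail gives, conditionally,
\begin{equation}\label{eq:Y}
[Y_t]_q\le4L\sqrt{q/\kappa}=1/(64L).
\end{equation}

The state $x_t$ is within $v_t+w$ of $\bar\xi_t+s_{j_t}G_t$. The positive part in $\Delta_t$ differs from $v_t$ by at most $w$, and $4Lw\le r_t/16$. Therefore
\begin{equation}\label{eq:xi}
\begin{aligned}
\|\xi_{t+1}\|&\le r_t/16+r_tY_t+2L(v_t+w)\le\Delta_t+r_tY_t,\\
\Delta_t&\le5r_t/32+2Lv_t\le\Phi_t/4.
\end{aligned}
\end{equation}
By the choice of level, $\Delta_t\le r_{t+1}\le2\Delta_t+\ell_{t+1}$. It follows that $v_{t+1}\le r_tY_t$ and
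\[
\Phi_{t+1}\le\ell_{t+1}+5r_t/16+4Lv_t+8Lr_tY_t.
\]
Apply \eqref{eq:Y} and Minkowski's inequality, first conditionally and then unconditionally. We obtain
\begin{equation}\label{eq:drift}
[\Phi_{t+1}]_q\le\tfrac12[\Phi_t]_q+\ell_{t+1},\qquad[\xi_{t+1}]_q\le[\Phi_t]_q.
\end{equation}
Our convention preserves these inequalities after a failure.

\emph{Step 3: Collecting data.} A \emph{rest} consists of $b-a+1$ consecutive requests $R_a$. For each $j\in[a+c,b-c]$, the schedule repeats the following block $\lceil e^{2\kappa}\rceil$ times: a rest, followed by a single request $R_j$, which we call a \emph{probe}. The round ends with one more rest. Its length is at most $e^{3\kappa}$.

By \eqref{eq:drift}, $[\Phi_t]_q\le2R_{b-c}$ at all times, and $[\Phi_t]_q\le3R_a$ at the end of every rest. Markov's inequality and the choice of $c_1$ give $\Pr\{\|X\|>2^{c_1-2}[X]_q\}\le e^{-5\kappa}$ for any random variable $X$. Hence, except with probability $4e^{-2\kappa}$, both of the following hold:
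\begin{enumerate}
\item At all times in the round, $\Phi_t\le R_b$ and $\|G_t\|\le\sqrt n+4\sqrt\kappa$.
\item At the end of every rest,
\begin{equation}\label{eq:rest}
\max(\Phi_t,\|\xi_{t+1}\|)\le2^{c_1}R_a\le\frac{R_{a+c}}{256LA}.
\end{equation}
\end{enumerate}
The first statement implies that no level exceeds $b$ and that
\begin{equation}\label{eq:state}
\|x_t\|\le\Phi_t+w+s_b\|G_t\|\le2^bw\big(1+6\sqrt{2A}\big).
\end{equation}
By \eqref{eq:xi} and \eqref{eq:rest}, every probe uses exactly its requested level.

For a probe of level $j$ at time $t$, record the point $z=s_jG_t$ and the label $x_{t+1}-u_t=f(x_t)+w_t$. The label differs from $f(z)$ by at most
\begin{equation}\label{eq:label}
L\|\xi_t\|+(L+1)w\le\frac{R_{a+c}}{128A}.
\end{equation}
The probe times are deterministic, so the recorded points are independent Gaussians. The exceptional event in Lemma~\ref{lem:learn} depends only on these points, so it does not matter how the label errors depend on them. Step 1 now gives models for the parameter $2\kappa$ on the levels $a+c,\dots,b-c$.

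After the final rest, the learner subtracts its current model as usual and adds noise of level $a+c$. By \eqref{eq:rest}, this meets the starting condition of the next round. Altogether, the round fails with conditional probability at most $4e^{-2\kappa}+O(\ln n)e^{-n^2}\le e^{-\kappa}$.

\emph{Step 4: Chaining the rounds.} Let $\kappa_i=2^i\gamma n/2$, and let $m$ be the least index with $\kappa_m\ge An$. Then $m\ge1$ and $2^m\le4A/\gamma$. Let $a_0$ be the least integer with $2^{a_0}\sqrt{\gamma/2}\ge64L^2$, and put
\[
a_i=a_0+ic,\qquad b_i=a_0+(2m-i)c.
\]
Run the rounds $i=0,\dots,m-1$ with parameters $(\kappa_i,a_i,b_i)$. They satisfy \eqref{eq:range}. The first round starts with $u_0=s_{a_0}G_1$, so that $\xi_1=0$. Its models use $(2mc+1)\lceil e^{\gamma n/2}\rceil\le e^{\gamma n}$ prior samples. Since
\[
2^{b_0}\le128L^2\sqrt{2/\gamma}\,(4A/\gamma)^{2c},
\]
the bound \eqref{eq:state} is at most $(2/\gamma)^Cw\le\rho$ for large $C$. All successful rounds are therefore safe.

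\emph{Step 5: An invariant ball.} Put $\sigma=2^{a_m}w$, so that $64L^2w\le\sigma\le\rho$. The last round records at least $e^{An}=(76L)^n$ points from $\mathcal N(0,\sigma^2I/n)$. Since $\kappa_{m-1}<An$, \eqref{eq:label} bounds their label errors by $\sigma/128$.

A ball of radius $\sigma/(4L)$ centered in $B_\sigma$ lies in $B_{2\sigma}$ and contains a cube of side $\sigma/(2L\sqrt n)$. Its probability under the sampling distribution is thus at least $(2L\sqrt{2\pi}e^2)^{-n}\ge(38L)^{-n}$. At most $(9L)^n$ such balls cover $B_\sigma$. Except with probability $(9L)^ne^{-2^n}$, each contains a recorded point. Every state of $B_\sigma$ is then within $\sigma/(2L)$ of a recorded point. Subtracting the label of that point leads to a state of norm at most $\sigma/2+\sigma/128+w\le\sigma$.

The learner omits the noise from the last action of the last round. By \eqref{eq:rest}, it arrives in $B_\sigma$, and Lemma~\ref{lem:expand} applies. The total failure probability is at most
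\[
(2mc+1)e^{-n^2}+\sum_{i<m}e^{-\kappa_i}+(9L)^ne^{-2^n}\le e^{-\gamma n/4}.\qedhere
\]
\end{proof}

Taking the smallest allowed $\gamma$ and comparing with Theorem~\ref{thm:sure} gives the following separation.

\begin{corollary}
Fix $L>1$ and $\delta\in(0,1)$. Let $\X=B_\rho$ and $\varepsilon=n^{-C}$, with $C$ as in Theorem~\ref{thm:inf}. Then
\[
\Ns(\infty)=L^{n+o(n)},\qquad N_\delta(\infty)\le e^{O(\sqrt{n\ln n})}.
\]
\end{corollary}

\section{Discussion}
\subsection{Role of the feasible zone}
Suppose $f\equiv0$ and $L>1$. By Proposition~\ref{pro:zone}, fewer than $L^n$ known values support no feasible zone, however the points are chosen. With so little data, SEE remains at the empty zone. The learner of Theorem~\ref{thm:inf} operates safely throughout this exponentially long period. Its guarantee is for each fixed $f\in\F$, and the probability refers only to its own random numbers.

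\subsection{Scope of the assumptions}
The upper bounds use full actuation and a known dependence on the action. The lower bounds remain valid when actions are restricted. The exact exponent in Theorem~\ref{thm:prob} assumes that the disturbance does not react to the current random action. Theorems~\ref{thm:sure} and~\ref{thm:inf} do not need this assumption.

\subsection{Computation and open cases}
Our results count prior samples and do not give efficient algorithms. The rule in Lemma~\ref{lem:learn} searches a very large set, and complete exploration takes at least exponential time. The lower-order terms depend on $L$ and can dominate in small dimension.

We have not determined the exact exponent of $N_\delta(\infty)$. Nor do we know whether the $\sqrt{n\ln n}$ in the corollary can be reduced, since our lower bound of order $n\varepsilon^2$ is weaker than this once $\varepsilon\ll n^{-1/4}$.

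\section{Conclusion}
We determined the exponential rate of the prior data needed to control a fully actuated Lipschitz system safely, both with certainty and with high probability over subexponential horizons. For certain safety, a feasible zone attains the optimal rate. Once a small failure probability is allowed, action noise removes the Lipschitz constant from the rate. When disturbances are polynomially small, subexponentially many prior samples suffice to stay safe forever and to recover the maximum feasible zone up to a small margin.

\end{document}
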